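# Strategies for Milestone-driven Start-ups under Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A start-up steers a diffusion toward a milestone by choosing among $N$ costly activities, and fails if the diffusion first reaches a lower boundary. Wang (2026) solved this problem without discounting: the optimal policy runs along an efficient frontier and uses each activity on at most one interval of states. We solve it with discounting, allowing activity-dependent discount rates and drifts of either sign. **Methodology/results:** An activity can now be optimal on several separate intervals. We determine exactly which sequences of activities occur. They satisfy four combinatorial conditions, and every sequence satisfying these conditions is optimal in some instance. The largest number of intervals needed is exactly $\max\{2N-1,\,3N-4\}$ for a fixed lower boundary and exactly $2N-1$ for a free one. **Managerial implications:** An increasing value function has a single-peaked appetite for risk. The activities used on both sides of the peak are ranked by an explicit index and recur in reverse order. Replacing discounting by a constant cost of delay can forfeit almost all of the firm's value at some states.

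## 1. Introduction

Start-ups are financed in stages, and the next round usually depends on reaching a target such as a number of paying users. The activities that lead toward the target differ in speed, variability and cost. Wang and Zenios (2022) modeled the choice between two activities as a diffusion control problem, and Wang (2026) solved the model for any number $N$ of them.

Theorem 1 of Wang (2026) gives an optimal policy with at most $N$ intervals. As the state rises, the controls become more cost-effective. They become riskier if the two boundaries are close and safer if the boundaries are far apart.

That theorem assumes no discounting, and Wang suggests a constant cost of delay as a way to penalize waiting. Under discounting, however, waiting costs more when the firm is worth more. The same is true if the firm can fail suddenly, for example because a competitor enters. This paper asks what the optimal policy looks like in that case.

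**Main Results.** We extend Wang's theorem to arbitrary nonnegative discount rates, which may depend on the control.

1. The threshold separating Wang's two regimes splits in two. In between lies a new regime in which the value function is first concave and then convex (Proposition 1).
2. There is an optimal interval policy whose control sequence is *mirrored*, in the sense of Definition 4. It has at most $\max\{2N-1,3N-4\}$ intervals (Theorem 1).
3. For every positive discount rate, every mirrored sequence is the control sequence of the unique optimal interval policy of some instance (Theorem 2). Thus the description is complete, and the bound is attained for every $N$.

Setting the discount rates to zero recovers Wang's theorem.

**Technical contributions.** Without discounting, the best control depends only on the slope $V'$ of the value function, and $V'$ is monotone. With discounting it depends on the pair $(V,V')$. Each control owns a convex region of the plane, and the curve $(V,V')$ can enter a region many times.

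We restrict these returns in two ways. The curvature of the curve changes sign at most once, and each control determines a line that the curve can cross in only one direction. To show that no other restriction exists, we split the controls of one explicit example into families of nearby controls.

**Managerial Contributions.** An expensive, fast activity can be worth using near failure, to survive, and again near the milestone, to collect the reward sooner. No single ranking of activities produces such a policy. Proposition 2 shows that the relative loss from never returning to an activity can be arbitrarily close to 100%.

**Free Lower Boundary Variation.** When the entrepreneur chooses when to quit, the possible sequences are exactly those with no pattern $i\dots j\dots i\dots j$. The sharp bound is then $2N-1$ (Theorem 3).

**Organization of the Paper.** After reviewing earlier work in §2, we set up the model in §3 and the definitions in §4. The fixed and free boundary results are in §5 and §6, followed by a discussion in §7 and conclusions in §8. The proofs are in the Electronic Companion.

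## 2. Related literature

The closest work is Wang (2026). We take from it the model, the scaled parameters, the two types of efficient frontier, and the use of trial value functions indexed by their initial slope. Wang adapted the last device from Harrison and Sunar (2015).

Several other problems with many controls have been solved by a planar convex hull. Radner and Shepp (1996) treat discounted dividends with drift–volatility pairs and no running cost. Harrison and Sunar (2015) treat learning modes that differ in cost and signal quality, with and without discounting. Miao (2026) treats drift–variance actions over a finite horizon with a convex terminal cost. Under a shape condition, Miao proves that the ratio of the first two derivatives of the value is monotone, so that each action has one connected region.

In each of these models, as in Wang's, two numbers describe a control. Here three are needed. We also use the ratio of derivatives, which is the Arrow–Pratt index up to sign (Pratt 1964), but it need not be monotone and does not by itself determine the control.

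Existence and regularity for discounted control of one-dimensional diffusions are classical (Pliska 1973), and Sheng (1978) studied discounted Brownian problems with two modes. The absence of accumulating switches in continuous piecewise linear systems is also known (Çamlıbel, Pang and Shen 2006). We include short proofs of the existence and finiteness facts we need. We claim no novelty for them, or for the bare possibility of reusing a control. Our contribution is the classification of the sequences and the exact bounds.

Sequences with no pattern $i\dots j\dots i\dots j$ are the order-two sequences of Davenport and Schinzel (1965), to whom the length bound $2N-1$ is due. Mirrored sequences form a larger class.

## 3. Model Formulation

Control $i\in\{1,\dots,N\}$ has drift $\nu_i\in\mathbb R$, volatility $s_i>0$, cost rate $c_i>0$ and discount rate $r_i\ge0$. An admissible policy is a progressively measurable process $\mathcal A$ with values in $\{1,\dots,N\}$, on a filtered probability space carrying a Brownian motion $B$. The state follows
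$$dX(t)=\nu_{\mathcal A(t)}\,dt+s_{\mathcal A(t)}\,dB(t),\qquad X(0)=x.$$
Let $T$ be the exit time from $(L,U)$, and let $\rho(t)=\int_0^t r_{\mathcal A(u)}\,du$. With milestone reward $R>0$, the payoff is
$$J(x;\mathcal A)=\mathbb E\Big[-\int_0^T e^{-\rho(t)}c_{\mathcal A(t)}\,dt+Re^{-\rho(T)}\mathbf 1_{\{X(T)=U\}}\Big].$$
The value function is $V(x)=\sup_{\mathcal A}J(x;\mathcal A)$. A policy is *optimal* if it attains $V(x)$ from every initial state.

### 3.1 Discussion about Model Assumptions

Ordinary discounting is the case $r_i=r$. If activity $i$ also carries a hazard of sudden failure, that hazard is added to $r_i$.

Wang's model is the case $r_i=0$ and $\nu_i>0$, with certain ratios of parameters assumed distinct. We need no distinctness assumption. We require progressive measurability in place of right continuity because a threshold rule switches infinitely often just after the state reaches a threshold.

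### 3.2 Summary of Model Elements

An *instance* of the fixed boundary problem consists of $\{\nu_i,s_i,c_i,r_i\}_{i=1}^N$, boundaries $L<U$, and $R>0$. In the free boundary problem $L$ is absent, and the entrepreneur may quit at any stopping time with terminal payoff zero.

## 4. Preliminaries

**Definition 1.** A *$K$-interval policy* has thresholds $L=S_0<\dots<S_K=U$ and uses control $i_j$ on $[S_{j-1},S_j)$, with $i_j\neq i_{j+1}$. Its *control sequence* is $i_1i_2\cdots i_K$.

**Definition 2.** The effective drift, scaled cost and scaled discount rate of control $i$ are
$$a_i=2\nu_i/s_i^2,\qquad h_i=2c_i/s_i^2,\qquad k_i=2r_i/s_i^2.$$

Put $f_i(v,p)=h_i+k_iv-a_ip$ and $F=\min_i f_i$. The Hamilton–Jacobi–Bellman equation is
$$V''=F(V,V'). \tag{1}$$
Along a solution of (1), the smallest index attaining the minimum is piecewise constant (Lemma 2). Ignoring its values at finitely many points gives an interval policy, which we call the *canonical policy*.

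**Definition 3.** The *delay loss* of control $i$ is
$$\lambda_i=\tfrac12\Big(\sqrt{a_i^2+4k_i}-a_i\Big)\ge0.$$
Where $V'>0$, the *risk appetite* of the firm is $z=V''/V'$.

With no lower boundary, a unit reward lying a distance $d$ above the state is worth $e^{-\lambda_id}$ under control $i$, before running costs. Thus $\lambda_i$ measures the value lost per unit of progress. We also write $\theta_i=a_i+\lambda_i\ge0$, so that $k_i=\lambda_i\theta_i$.

A *word* is a finite sequence of letters (controls) in which neighbors differ. An *alternation* is a subsequence $i\,j\,i\,j$ with $i\ne j$, not necessarily contiguous. A letter $j$ is *enclosed* if there is a subsequence $i\,j\,i$ with $i\neq j$.

**Definition 4.** Cut a word as $w=w^\uparrow w^\downarrow$, where either part may be empty. Call a letter *shared* if it occurs in both parts. The word is *mirrored* if some cut satisfies the following conditions.

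- **(M1)** Neither part contains an alternation.
- **(M2)** No shared letter is enclosed in $w^\uparrow$ or is the last letter of $w^\uparrow$.
- **(M3)** Each shared letter occurs exactly once in $w^\downarrow$.
- **(M4)** The shared letters occur in opposite orders in the two parts.

By (M2), two shared letters do not interleave in $w^\uparrow$, so their order there is well defined. For example, $12\,|\,1$ and $123\,|\,42414$ are mirrored, whereas $1212$ and $123123$ are not.

## 5. Fixed Lower Boundary Case

We first describe what becomes of Wang's regimes and frontiers (§5.1). We then classify the control sequences (§5.2) and compare the optimal policy with policies based on a cost of delay (§5.3).

### 5.1 High-Level: The Structure of the Optimal Policy

In this subsection all drifts are positive. Wang's threshold is $B^c=U-R\max_i\nu_i/c_i$. Let $n(v)$ be a control minimizing $(c_i+r_iv)/\nu_i$, the full cost of a unit of progress for a firm worth $v$.

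**Proposition 1.** *Suppose all $\nu_i>0$. There are thresholds $B^-\le B^+<U$, independent of $L$, with the following properties.*

- ***Case (1).*** *If $L\ge B^+$, then $V$ is concave.*
- ***Case (2).*** *If $L\le B^-$, then $V$ is convex.*
- ***Case (3).*** *If $B^-<L<B^+$, then $V$ is first concave and then convex, with $V''(L)<0<V''(U)$.*

*If all $r_i=0$, then $B^-=B^+=B^c$. If all $r_i>0$, then $B^c<B^-<B^+$.*

*The canonical control $i$ at state $x$ lies on the lower convex hull of the points $(a_j,\;h_j+k_jV(x))$. It satisfies $a_i\ge a_{n(V(x))}$ if $V''(x)<0$, and $a_i\le a_{n(V(x))}$ if $V''(x)>0$.*

**Interpretation of Proposition 1.** The two parts of the hull are Wang's type-I and type-II frontiers. They now move with the value of the firm, and in Case (3) a single policy draws on both types. Because the frontier moves, a control that has been dropped can become optimal again.

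### 5.2 Detailed Characterization of the Optimal Policy

We return to drifts of arbitrary sign.

**Theorem 1.** *In every instance, $V$ is the unique $C^2$ solution of (1) with $V(L)=0$ and $V(U)=R$, and the canonical policy is optimal. One of its thresholds $S^\circ\in\{S_0,\dots,S_K\}$ has the following properties.*

**(a)** *If $V'(L)>0$, then $V'>0$ on $[L,U]$. The risk appetite $z$ is nondecreasing on $[L,S^\circ]$ and strictly decreasing on $[S^\circ,U]$. The control $i$ in use satisfies $z\le\lambda_i$ below $S^\circ$ and $z>\lambda_i$ above it.*

*If $V'(L)\le0$, then $S^\circ=L$, $V''>0$, and $V'/V''$ is strictly increasing.*

**(b)** *The control sequences $w^\uparrow$ below $S^\circ$ and $w^\downarrow$ above $S^\circ$ satisfy (M1)–(M4). The shared controls appear in strictly increasing order of delay loss in $w^\uparrow$, and hence in strictly decreasing order in $w^\downarrow$.*

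**(c)** *The number of intervals satisfies $K\le\max\{2N-1,\;3N-4\}$.*

The converse holds even with positive drifts and a common discount rate.

**Theorem 2.** *Fix $r>0$, $L<U$, $R>0$ and a mirrored word $w$ with $N$ distinct letters. Set all $r_i=r$. There is a nonempty open set of parameters $(\nu_i,s_i,c_i)_{i=1}^N\in(0,\infty)^{3N}$ for which the optimal interval policy is unique and has control sequence $w$.*

*In particular, the bound in Theorem 1(c) is attained for every $N$.*

For $N=1,2$ the extremal words are $1$ and $121$. For $N\ge3$, the word
$$1\;2\cdots(N-1)\;\big|\;N\,(N-2)\,N\,(N-3)\cdots N\,1\,N$$
is mirrored and has length $3N-4$.

**Example 1.** Let $r_i=8$, $s_i^2=2$, $(\nu_1,c_1)=(7,74)$, $(\nu_2,c_2)=(2,4)$ and $R=10$. Then
$$f_1=74+8v-7p,\qquad f_2=4+8v-2p,\qquad \lambda_1=1,\quad\lambda_2=2,$$
and control 1 is strictly better exactly when $V'>14$. Put $S=\frac12\ln2$ and
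$$V(x)=\begin{cases}-\frac{37}4+\frac{92}9e^{x}-\frac{17}{36}e^{-8x},&x\le0,\\[2pt] -\frac12+3e^{2x}-2e^{-4x},&0\le x\le S,\\[2pt] -\frac{37}4+\frac{128}9e^{x-S}+\frac1{36}e^{-8(x-S)},&x\ge S.\end{cases}$$
Define $L\approx-0.035$ and $U\approx0.649$ by $V(L)=0$ and $V(U)=10$.

The triple $(V,V',V'')$ equals $(\frac12,14,-20)$ at $0$ and $(5,14,16)$ at $S$, from both sides. The first piece is strictly concave, the last is strictly convex, and $V'$ is strictly convex on the middle piece. Hence $V'<14$ exactly on $(0,S)$, and $V$ solves (1). The optimal control sequence is $121$, with $S^\circ=S$.

**Computing the policy.** On an interval where a control with $r_i>0$ is used,
$$V(x)=-c_i/r_i+\alpha e^{\lambda_ix}+\beta e^{-\theta_ix}$$
for constants $\alpha,\beta$. Given a trial slope at $L$, one follows such a solution until another $f_j$ becomes smaller, and continues with the same value and slope. The resulting value at $U$ increases strictly with the trial slope (Lemma 1), so bisection finds the correct one.

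**The undiscounted case.** Suppose all $r_i=0$ and $\nu_i>0$. By Lemma 4(a) and the proof of Proposition 1, $V''$ has the sign of $B^c-L$ throughout $[L,U]$.

If $L\neq B^c$, the minimizer of $h_i-a_iV'$ therefore passes through consecutive vertices of a fixed frontier. The effective drift decreases if $L>B^c$ and increases if $L<B^c$. At a switch, both controls satisfy $h_i/a_i=V'+V''/a_i$, so $\nu_i/c_i=a_i/h_i$ increases in both cases. This is Theorem 1 of Wang (2026). If $L=B^c$, then $V$ is linear and a most cost-effective control is optimal throughout.

### 5.3 Comparison with Delay-Cost Policies

Adding a cost of delay to each $c_i$ and applying Wang's theorem yields a policy that uses each control on at most one interval. The next result covers all such policies, however the delay cost is chosen.

**Proposition 2.** *For every $\epsilon>0$ there are a two-control instance, with positive drifts and a common discount rate, and a state $x$ with $V(x)>0$, such that every interval policy with no repeated control has payoff at most $\epsilon V(x)$ at $x$.*

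## 6. Extension: Free Lower Boundary Case

Let $W(\cdot\,;q)$ solve (1) with $W(0)=0$ and $W'(0)=q$. The function $W(\cdot\,;0)$ increases from $0$ to $\infty$ on $[0,\infty)$. Define $B^*<U$ by $W(U-B^*;0)=R$.

**Theorem 3.** *In the free boundary problem it is optimal to quit at states $x\le B^*$, and otherwise to follow the canonical policy of the fixed boundary problem with $L=B^*$. Its control sequence has no alternation, so it has at most $2N-1$ intervals.*

*Conversely, fix $r>0$, $U$ and $R>0$. Every nonempty word without alternation is the control sequence of the unique optimal interval policy in some instance with positive drifts and all $r_i=r$.*

The word $1\,2\,1\,3\cdots1\,N\,1$ attains the bound. The option to quit thus removes the phase of rising risk appetite, but controls can still be reused.

## 7. Discussion

The table compares the two models for positive drifts.

| | No discounting (Wang 2026) | Positive discounting |
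|---|---|---|
| Statistics of a control | $(a_i,h_i)$ | $(a_i,h_i,k_i)$ |
| Efficient frontier | fixed | moves with $V$ |
| Shape of $V$, fixed boundary | concave or convex | also concave, then convex |
| Control sequence, fixed boundary | no repeated control | exactly the mirrored words |
| Intervals, fixed boundary | at most $N$ | at most $\max\{2N-1,3N-4\}$, sharp |
| Intervals, free boundary | at most $N$ | at most $2N-1$, sharp |

The instances constructed for Theorem 2 contain controls that are close to one another. They show that long sequences are needed for exact optimality, but not that every switch is valuable. Proposition 2 shows that a single return can be valuable relative to $V(x)$, although $V(x)$ is small compared with $R$ in that construction.

## 8. Conclusion

With discounting, the optimal policy for a milestone-driven start-up can no longer be read from one ranking of the activities. Its possible control sequences are exactly the mirrored words, whose length is linear in the number of activities. The proofs rely on coefficients that do not depend on the state. State-dependent activities and several performance metrics would require other methods.

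---

# The Electronic Companion

## Appendix A. Proof of Results for the Fixed Lower Boundary Case

Elementary facts about words and lower envelopes (Lemmas 6–8) are collected in Appendix C.

### A.1 Proof of Theorem 1

We construct $V$, determine its shape, derive the restrictions on the control sequence, and count the intervals.

#### Step I: Construction and verification

Since $F$ is globally Lipschitz, solutions of (1) exist on $\mathbb R$, are determined by their value and slope at one point, and depend continuously on these data and on the coefficients.

**Lemma 1.** *For each $x>0$, the map $q\mapsto W(x;q)$ is a continuous increasing bijection of $\mathbb R$.*

*Proof.* Let $q'>q$, $d=W(\cdot\,;q')-W(\cdot\,;q)$ and $\bar a=\max_i|a_i|$. At any point, choose $i$ attaining the minimum in (1) for $W(\cdot\,;q')$. As long as $d\ge0$ and $d'>0$,
$$d''\ge k_id-a_id'\ge-\bar a\,d'.$$
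Thus $d'(x)\ge(q'-q)e^{-\bar ax}$ for all $x\ge0$. Integrating gives strict monotonicity and surjectivity. ∎

**Lemma 2.** *Along a solution $W$ of (1) on a compact interval, the set of minimizing controls is locally constant outside a finite set.*

*Proof.* Fix $x_0$ and one side of it. Let $W_j$ solve the linear equation $W_j''=f_j(W_j,W_j')$, with the same value and slope as $W$ at $x_0$. These functions are analytic, so one of them, say $W_i$, is smallest on a one-sided neighborhood of $x_0$.

For each $j$, the difference $d=W_j-W_i$ either vanishes identically or has leading term $b|x-x_0|^m$ with $b>0$ and $m\ge2$. Hence, near $x_0$ on that side,
$$f_j(W_i,W_i')-W_i''=d''+a_jd'-k_jd\ge0.$$
So $W_i$ solves (1) there and equals $W$. Each $f_j(W,W')-W''$ is then identically zero or has no zero on a smaller punctured one-sided neighborhood. Compactness completes the proof. ∎

By Lemma 1 there is a unique $q^*$ with $W(U-L;q^*)=R$. We write $V(x)=W(x-L;q^*)$, as the next lemma justifies.

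**Lemma 3.** *This function is the value function, and the canonical policy is optimal. If the minimizer in (1) is unique outside a finite set, no other interval policy is optimal.*

*Proof.* Choose $\gamma>0$ with $\nu_i\gamma+s_i^2\gamma^2/2\ge1$ for all $i$. Itô's formula for $e^{\gamma(X-L)}$ gives $\mathbb ET\le e^{\gamma(U-L)}$ under every policy. Itô's formula for $e^{-\rho}V(X)$ then gives
$$J(x;\mathcal A)=V(x)-\mathbb E\int_0^Te^{-\rho(t)}\frac{s_{\mathcal A(t)}^2}{2}\big[f_{\mathcal A(t)}(V,V')-V''\big](X(t))\,dt. \tag{2}$$
The bracket is nonnegative, and it vanishes under the canonical policy.

Every interval policy is admissible, because a scalar stochastic differential equation with bounded Borel coefficients and volatility bounded away from zero has a weak solution, unique in law (Karatzas and Shreve 1991, §5.5).

Under the last hypothesis, any other interval policy makes the bracket positive on an open interval. By (2), it is suboptimal when started there. ∎

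#### Step II: The shape of the value function

For a solution $W$ of (1), let $i(x)$ be the canonical control and let $A$ be an antiderivative of $a_{i(x)}$. On each interval of the policy, define
$$C=W'W'''-(W'')^2,$$
using one-sided values at the endpoints.

**Lemma 4.** *(a) The function $e^AW''$ is continuous, and its derivative between switches is $e^Ak_{i(x)}W'$.*

*(b) The function $e^AC$ is constant between switches. Its jump at a switch $S$ is $W'(S)$ times a nonpositive number.*

*Proof.* Between switches, $W'''=k_iW'-a_iW''$. This gives (a), and differentiating again gives $C'=-a_iC$.

At a switch from $i$ to $j$, the $C^1$ function $(f_j-f_i)(W,W')$ is nonnegative on the left and nonpositive on the right. Its derivative at $S$ is therefore nonpositive. That derivative equals $W'''(S+)-W'''(S-)$. ∎

We now prove part (a) of the theorem, applying Lemma 4 to $V$.

*Suppose $q^*>0$.* At a first zero of $V'$ we would have $V>0$, and hence $V''=F(V,0)>0$, which is impossible. So $V'>0$ and $V\ge0$ on $[L,\infty)$. By Lemma 4(b), $e^AC$ is nonincreasing.

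Let $S^\circ$ be the right endpoint of the last policy interval on which $C\ge0$, or $L$ if there is none. Since $z'=C/(V')^2$, the function $z$ has the stated monotonicity. Where control $i$ is used,
$$C=-(V''-\lambda_iV')(V''+\theta_iV'),\qquad V''+\theta_iV'=h_i+k_iV+\lambda_iV'>0. \tag{3}$$
Thus $C$ has the sign of $\lambda_i-z$, as required.

*Suppose $q^*\le0$.* There is $x_0\in[L,U)$ with $V'(x_0)=0$ and $V''(x_0)>0$. If $q^*=0$, take $x_0=L$. Otherwise take an interior minimum of $V$. There $V''(x_0)=0$ would force $V$ to be constant, by uniqueness for (1).

On the maximal interval around $x_0$ where $V''>0$, the slope $V'$ has the sign of $x-x_0$. By Lemma 4(a), $e^AV''$ is smallest there at $x_0$. Hence that interval is all of $\mathbb R$.

By Lemma 4(b), $e^AC$ is largest at $x_0$, where $C=-V''(x_0)^2<0$. Therefore $(V'/V'')'=-C/(V'')^2>0$ between switches. This proves (a).

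#### Step III: Restrictions on the control sequence

In this step, "$i$ is used at $x$" refers to interior states outside the finite set of Lemma 2. For $i\ne j$, put
$$D=(f_i-f_j)(V,V'),\qquad \beta=k_i-k_j,\qquad \gamma=a_j-a_i.$$
If $i$ is used at $x$ and $j$ at $y$, then $D(x)\le0\le D(y)$. Both cannot vanish, since ties go to the smaller index. Hence
$$D(x)<D(y). \tag{4}$$

If $q^*\le0$, an alternation would make $D'$ take the signs $+,-,+$ in that order. This is impossible because $D'/V''=\beta V'/V''+\gamma$ is monotone. As $w^\uparrow$ is empty, part (b) follows in this case.

Now assume $q^*>0$. For $x<y$, define the chord slope
$$\kappa(x,y)=\frac{V'(y)-V'(x)}{V(y)-V(x)}.$$
By Cauchy's mean value theorem, $\kappa(x,y)=z(\xi)$ for some $\xi\in(x,y)$. With $\varphi(t)=\beta+\gamma t$,
$$D(y)-D(x)=\big(V(y)-V(x)\big)\,\varphi\big(\kappa(x,y)\big). \tag{5}$$

**Lemma 5.** *Suppose $i$ is used at $x<S^\circ$. If $x<\xi\le y$ and $z(\xi)\ge\lambda_i$, then $\kappa(x,y)\le\lambda_i$.*

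*Proof.* On $[L,U]$, define
$$g=f_i(V,V')-\lambda_iV'=h_i-\theta_i(V'-\lambda_iV).$$
By (1), $g\ge V''-\lambda_iV'$, with equality at $x$. So $g(\xi)\ge0$, and $g(x)\le0$ by part (a). Since $h_i>0$, the latter inequality forces $\theta_i>0$.

Next, $g'=-\theta_i(V''-\lambda_iV')\ge-\theta_ig$. Hence $g$ stays nonnegative after $\xi$, and $g(y)\ge0\ge g(x)$. This says that $V'-\lambda_iV$ is no larger at $y$ than at $x$, which is the claim. ∎

Below, $x_1<x_2<x_3<x_4$ and $\kappa_{lm}=\kappa(x_l,x_m)$.

*Proof of (M1).* If $i,j,i,j$ are used at these four states, then (4) and (5) give
$$\varphi(\kappa_{12})>0,\qquad\varphi(\kappa_{23})<0,\qquad\varphi(\kappa_{34})>0. \tag{6}$$
If all four states lie on one side of $S^\circ$, the three slopes form a monotone sequence. This contradicts (6), because $\varphi$ is affine.

*Proof of (M2) and (M4).* We first exclude an alternation $i,j,i,j$ with $x_2<S^\circ<x_4$. By (6), $\kappa_{23}$ is strictly above both other slopes or strictly below both. Since $z$ is single-peaked, it is above both.

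Write $\kappa_{23}=z(\xi)$ and $\kappa_{34}=z(\eta)$, with $x_2<\xi<x_3<\eta<x_4$. From $z(\eta)<z(\xi)$ we get $\eta>S^\circ$. Therefore
$$\lambda_j<z(x_4)<z(\eta)<z(\xi)=\kappa_{23}.$$
Lemma 5, applied to $j$ at $x_2$ with $y=x_3$, gives $\kappa_{23}\le\lambda_j$, a contradiction.

A shared letter enclosed in $w^\uparrow$ would create such an alternation. So would two shared letters occurring in the same order in both parts. Finally, the last letter $i$ of $w^\uparrow$ satisfies $\lambda_i\ge z(S^\circ)=\max z$, so it cannot be used above $S^\circ$.

*Proof of (M3).* Suppose $i,i,j,i$ are used at the four states, with $x_1<S^\circ<x_2$. Lemma 5 with $\xi=x_2$, together with part (a), gives
$$\kappa_{13}\le\lambda_i<z(x_4)<\kappa_{34}<\kappa_{23}.$$
By (4) and (5), $\varphi$ is positive at $\kappa_{13}$ and $\kappa_{23}$ but negative at $\kappa_{34}$. This is impossible for an affine function.

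*Ordering by delay loss.* Let $i,j,j,i$ be used at the four states, with $x_2<S^\circ<x_3$. Then $z(x_3)$ exceeds both $\lambda_i$ and $\lambda_j$. Two applications of Lemma 5 with $\xi=x_3$, together with part (a), give
$$\kappa_{13}\le\lambda_i<\kappa_{34},\qquad\kappa_{24}\le\lambda_j.$$
Since $\varphi(\kappa_{13})>0>\varphi(\kappa_{34})$, the function $\varphi$ is decreasing. Hence $\varphi(\lambda_j)\le\varphi(\kappa_{24})<0$. Using $k_j-a_j\lambda_j=\lambda_j^2$, we also have
$$\varphi(\lambda_j)=k_i-a_i\lambda_j-\lambda_j^2=-(\lambda_j-\lambda_i)(\lambda_j+\theta_i).$$
Thus $\lambda_j>\lambda_i$, which completes part (b).

#### Step IV: Counting the intervals

If either part is empty, Lemma 6(a) gives $K\le2N-1$. Otherwise let the parts have $n_1$ and $n_2$ distinct letters, of which $m$ are shared. Then $n_1+n_2-m\le N$.

The shared letters and the last letter of $w^\uparrow$ are $m+1$ different letters that are not enclosed in $w^\uparrow$. By Lemma 6(a),
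$$|w^\uparrow|\le2n_1-m-1,\qquad|w^\downarrow|\le2n_2-1.$$
If no letter repeats in $w^\downarrow$, then $K\le2n_1-m-1+n_2\le2N-1$.

If some letter repeats in $w^\downarrow$, it is absent from $w^\uparrow$ by (M3). The last letter of $w^\uparrow$ is another unshared letter, so $m\le N-2$. Therefore
$$K\le2(n_1+n_2-m)+m-2\le3N-4.\qquad∎$$

### A.2 Proof of Theorem 2

Call a finite family of $C^1$ functions on a compact interval *regular* if, at each point, one of the following holds:

- exactly one member is minimal;
- the point is interior, exactly two members are minimal, and their derivatives differ.

A regular family has finitely many ties, and its successive minimizers *spell* a word. We apply these terms to affine functions of $(v,p)$ restricted to a curve. We first spell $w$ along the curve of Example 1, and then convert the affine functions into controls.

#### Step I: The reference curve

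In Example 1, write $V'=P(V)$, and put $I_1=[0,\frac12]$, $I_2=[\frac12,5]$ and $I_3=[5,10]$. The pair $\{f_1,f_2\}$ is regular on the graph of $P$. It spells $121$, with these three intervals.

We have $P'=z$. The explicit formulas give $z<0$ on $I_1$, $z<2$ on $I_2$, and $z>1$ on $I_3$. By (3), $P''>0$ on $I_1$ and $I_2$, and $P''<0$ on $I_3$.

For $y\in I_1$ and $t\in I_3$, we claim that
$$P'(y)<\frac{P(t)-P(y)}{t-y}<P'(t). \tag{7}$$
The first inequality holds because $P'>P'(y)$ on $(y,t]$. For the second, $P(y)-y\ge\frac{27}2$ and $P(t)-t<\frac{37}4$, so the chord slope is less than $1$.

Define the affine function
$$\tau_t(v,p)=p-P(t)-P'(t)(v-t),$$
and abbreviate $\tau_t(v,P(v))$ to $\tau_t(v)$. Then (7) says that
$$\tau_y(t)>0\quad\text{and}\quad\tau_t(y)>0\qquad(y\in I_1,\ t\in I_3). \tag{8}$$
Direct differentiation gives
$$\partial_t\partial_y\log\tau_t(y)=\frac{P''(t)\,\tau_y(t)}{\tau_t(y)^2}<0\qquad(y\in I_1,\ t\in I_3). \tag{9}$$

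#### Step II: Spelling the word

Take a cut of $w$ satisfying (M1)–(M4). Suppose for now that some letter is shared.

Write $w^\uparrow=u\,u'$, where $u'$ starts at the first occurrence of the last letter of $w^\uparrow$. Every other letter of $u'$ is enclosed. Hence $u'$ has no shared letter, by (M2), and no letter in common with $u$, by (M1). Lemma 8 gives a regular affine family $G_2$ spelling $u'$ on $I_2$.

We next build a single affine family $G_1$ that is regular on both $I_1$ and $I_3$, and spells $u$ on $I_1$ and $w^\downarrow$ on $I_3$.

*(i) Placing the shared letters.* Collapse each maximal run of shared letters in $w^\downarrow$ to one letter. Call these letters $b_1,\dots,b_m$, in order. By (M3), each occurs once. If $w^\downarrow$ has no unshared letter, then $m=1$. In that case take the single function $0$ and go to (ii).

Otherwise delete the $b_j$ and merge equal neighbors. By Lemma 8, the remaining word is spelled on $I_3$ by a regular affine family $G$. Choose points $t_1<\dots<t_m$ of $I_3$ at which the $b_j$ are to be restored. Each is an endpoint, a tie, or an interior point of a letter's interval, according to the position of $b_j$. Let $\bar g_j$ be the mean of the members of $G$ that are minimal at $t_j$.

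Choose interior points $y_{m-1}<\dots<y_1$ of $I_1$, and weights $\omega_j>0$ satisfying
$$\omega_j\tau_{t_j}(y_j)=\omega_{j+1}\tau_{t_{j+1}}(y_j).$$
By (9), each ratio $\tau_{t_j}/\tau_{t_{j+1}}$ has positive derivative on $I_1$. Hence the family $\{-\omega_j\tau_{t_j}\}$ is regular on $I_1$ and spells $b_m\cdots b_1$. Its members are strictly negative there, by (8).

Add to $G$ the functions
$$g_{b_j}=\bar g_j-M\omega_j\tau_{t_j}-\delta_j,\qquad 0<\delta_j\le1.$$
After division by $M$, these converge in $C^1(I_1)$ to $-\omega_j\tau_{t_j}$ as $M\to\infty$, uniformly in the $\delta_j$. The members of $G$, divided by $M$, converge to zero. By Lemma 7(a), we can fix $M$ so that the enlarged family is regular on $I_1$ and spells $b_m\cdots b_1$ for all such $\delta_j$.

Now choose the $\delta_j$ small, one after another. Since $P''<0$ on $I_3$, Lemma 7(c) restores each $b_j$ at $t_j$.

*(ii) Expanding the runs.* Suppose a letter $b$ occupies one interval in $I_1$ and one in $I_3$. Choose interior points $y$ and $t$ of these intervals. Let $\ell(v,p)$ be $p$ minus the height at $v$ of the chord through $(y,P(y))$ and $(t,P(t))$.

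By (7), along the curve $\ell$ has negative derivative at each of its zeros in $I_1$, and positive derivative at each of its zeros in $I_3$. So $y$ and $t$ are its only zeros on these arcs. By Lemma 7(b), adding $g_{b'}=g_b+\epsilon\ell$ with small $\epsilon>0$ replaces $b$ by $b\,b'$ on $I_1$ and by $b'\,b$ on $I_3$.

Repeating this expands every run. After naming the new letters accordingly, the family spells $w^\downarrow$ on $I_3$. On $I_1$ it lists the shared letters once each in the reverse order, which by (M4) is their order in $u$.

*(iii) Completing $u$.* By (M2) and Lemma 6(b), $u$ arises from this list by inserting unshared letters one at a time. Carry out each insertion at a suitable $y\in I_1$, using Lemma 7(c) with the function $\bar g+\tau_y-\delta$.

By (8), we may take $\delta<\min_{I_3}\tau_y$. The new function then exceeds $\bar g$ on $I_3$, so it is never minimal there. This completes $G_1$.

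#### Step III: From affine functions to controls

For $\epsilon>0$, consider the $N$ functions
$$f_1+\epsilon g\quad(g\in G_1),\qquad f_2+\epsilon g\quad(g\in G_2). \tag{10}$$
For small $\epsilon$, each has the form $h+kv-ap$ with $a,h,k>0$. Let $[L_0,U_0]$ be the state interval of Example 1. Let $V_\epsilon$ solve (1) for the family (10), with the same value and slope at $L_0$ as in the example.

As $\epsilon\to0$, the minimum of (10) converges locally uniformly to $\min(f_1,f_2)$, with bounded Lipschitz constants. Gronwall's inequality and (1) give $V_\epsilon\to V$ in $C^2[L_0,U_0]$. By Lemma 7(b), for small $\epsilon$ the family (10) is regular along $(V_\epsilon,V_\epsilon')$ and spells $u\,u'\,w^\downarrow=w$. Also $V_\epsilon(U_0)>0$.

If no letter is shared, then $w$ has no alternation. In that case, spell $w$ on $I_1$ by Lemma 8 and apply the same argument with $f_1$ alone and $U_0=0$.

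Now put $\omega=(U_0-L_0)/(U-L)$ and $b=R/V_\epsilon(U_0)$. The function $bV_\epsilon(L_0+\omega(x-L))$ has the required boundary values. It solves (1), with the same regular word, after each $(a,h,k)$ is replaced by $(\omega a,\,b\omega^2h,\,\omega^2k)$. From these new triples, define
$$s_i^2=2r/k_i,\qquad\nu_i=ra_i/k_i,\qquad c_i=rh_i/k_i.$$
By Lemma 3, the unique optimal interval policy has control sequence $w$.

Finally, $W(U-L;q)$ is jointly continuous in $q$ and the parameters, and strictly increasing in $q$. Hence $q^*$ depends continuously on the parameters, and so does $V$ in $C^2$. By Lemma 7(a), the conclusion persists on an open set. ∎

### A.3 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $\pi(v)=\min_i(h_i+k_iv)/a_i$. Then $F(v,p)$ has the sign of $\pi(v)-p$. Put $q_-=\pi(0)>0$.

Consider the solution of (1) with value $R$ and slope $\pi(R)$ at some point. Its second derivative vanishes there. By Lemma 4(a), to the left of that point it is concave, with slope at least $\pi(R)$. It therefore reaches zero with some slope $q_+\ge\pi(R)\ge q_-$.

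The solution $W(\cdot\,;q_-)$ is increasing and convex on $[0,\infty)$, so it also reaches $R$. Define $B^\pm<U$ by $W(U-B^\pm;q_\pm)=R$. By Lemma 1, $B^-\le B^+$, and $q^*-q_\pm$ has the sign of $L-B^\pm$.

If $q^*\le0$, then $V$ is convex by Theorem 1(a). Suppose $q^*>0$. Then $V''(L)$ has the sign of $q_--q^*$. For positive initial slopes, the curves $(W,W')$ solve $dp/dv=F(v,p)/p$ and so do not meet. Hence $V'(U)-\pi(R)$ has the sign of $q^*-q_+$, and $V''(U)$ has the opposite sign. Since $e^AV''$ is nondecreasing, the three cases follow.

If all $r_i=0$, then $W(x;q_-)=q_-x$ and $q_+=q_-$, so $B^\pm=B^c$. If all $r_i>0$, then $q_+\geq\pi(R)>q_-$ and $W(x;q_-)>q_-x$ for $x>0$, so $B^c<B^-<B^+$.

For the last assertion, write $(v,p)=(V(x),V'(x))$. The control $i$ in use minimizes $(h_j+k_jv)-a_jp$, so it lies on the lower hull. Moreover,
$$a_i\,(\pi(v)-p)\le f_i(v,p)\le f_{n(v)}(v,p)=a_{n(v)}\,(\pi(v)-p).$$
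Dividing by $\pi(v)-p$, which has the sign of $V''(x)$, finishes the proof. ∎

*Proof of Proposition 2.* Fix $\Lambda>0$ with $2e^{-\Lambda/2}<\epsilon$. For large $n$, take $L=0$, $U=2$, $R=1$, $r_i=1$, $s_i^2=1/n$ and
$$(\nu_1,c_1)=(n^2,n^2),\qquad(\nu_2,c_2)=(1/\Lambda,\,1/n).$$
Start at $x_n=n^{-2}$. For $0\le S\le S'\le2$, let $\zeta(S,S')$ use control 2 on $[S,S')$ and control 1 elsewhere. Every interval policy with no repeated control has this form with $S=0$ or $S'=2$. All error terms below are uniform in $S$ and $S'$ as $n\to\infty$.

Let $Y(t)=\int_0^t\nu_{\mathcal A(u)}\,du$. Then $X=x_n+Y+B/\sqrt n$ and $Y(t)\ge t/\Lambda$, so $\mathbb EB(T)^2=\mathbb ET\le2\Lambda$. The total cost is at most $Y(T)\le2+|B(T)|/\sqrt n$. Thus the realized payoffs are bounded in $L^2$.

Put $\eta=n^{-1/4}$. The event
$$E_n=\Big\{x_n+\sup_{t\le3\Lambda}|B(t)|/\sqrt n\le\eta\Big\}$$
has probability tending to one. On it, $T<3\Lambda$ and $|X-Y|\le\eta$ on $[0,T]$.

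Use $y=Y(t)$ as a clock. Per unit of $y$, control 1 takes time $n^{-2}$ and costs $1$, while control 2 takes time $\Lambda$ and costs $\Lambda/n$. On $E_n$, the control in use at clock value $y$ is the one prescribed at state $y$, unless $y$ is within $\eta$ of $S$ or $S'$. Consequently, on $E_n\cap\{X(T)=2\}$ the realized payoff is $\Phi(S,S')+o(1)$, where
$$\Phi(S,S')=-S+e^{-\Lambda(S'-S)}(S'-1).$$
On failure the realized payoff is nonpositive. The expected payoff is therefore at most $\mathbb P(X(T)=2)\max\{\Phi,0\}+o(1)$. There are three cases without a repeated control.

- If $S'=2$, then $\Phi$ is convex in $S$, and its endpoint values give $\Phi\le e^{-2\Lambda}$.
- If $S=0$ and $S'\le1$, then $\Phi\le0$.
- If $S=0$ and $S'>1$, success requires reaching $1$ before $0$ under control 2. This has probability $(1-e^{-a_2x_n})/(1-e^{-a_2})$, which tends to zero since $a_2=2n/\Lambda$.

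So all these policies earn at most $e^{-2\Lambda}+o(1)$.

Now use $\zeta(\delta,\frac32)$ with a small fixed $\delta>0$. The probability of reaching $0$ before $\delta$ is at most $e^{-a_1x_n}=e^{-2n}$. On $E_n$, once the state has reached $\delta$ it never falls below $\delta-2\eta>0$. Thus success has probability tending to one, and $\liminf_nV(x_n)\ge\Phi(\delta,\frac32)$.

Letting $\delta\to0$ gives $\liminf_nV(x_n)\ge\frac12e^{-3\Lambda/2}$. By the choice of $\Lambda$, any sufficiently large $n$ proves the claim. ∎

## Appendix B. Proof of Results in the Free Lower Boundary Extension

*Proof of Theorem 3.* By Step II of §A.1, $W(\cdot\,;0)$ is strictly convex. Hence it increases to infinity on $[0,\infty)$, and $B^*$ is well defined.

Let $V(x)=W(x-B^*;0)$ on $[B^*,U]$ and $V=0$ below $B^*$. This function is nonnegative and bounded, and its derivative is bounded and Lipschitz. For $x\ne B^*$ and every $i$,
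$$\tfrac12s_i^2V''+\nu_iV'-r_iV-c_i\le0. \tag{11}$$
Itô's formula applies because $V'$ is absolutely continuous, and the state spends zero time at $B^*$.

Apply it up to $\sigma\wedge T\wedge t$, where $\sigma$ is the quitting time and $T$ is the hitting time of $U$. Using $V\ge0$ and letting $t\to\infty$ by monotone convergence shows that every payoff is at most $V(x)$. By Theorem 1 with $L=B^*$, the stated policy attains $V$. Since $V'(B^*)=0$, the part $w^\uparrow$ is empty. The control sequence therefore has no alternation, and Lemma 6(a) gives the bound.

For the converse, take one control with $a,h,k>0$, and its solution $W(\cdot\,;0)$ on $[0,1]$. By Step II of §A.1, the curve $(W,W')$ is a graph $v=Q(p)$ with $Q''=-C/(W'')^3>0$. Lemma 8 spells the given word on this curve.

Perturb and rescale as in Step III of §A.2, keeping the initial value and slope equal to zero. This gives a free boundary instance with the required canonical sequence. Inequality (11) is strict below $B^*$, and strict for every noncanonical control away from the thresholds. Also $V>0$ above $B^*$. As in Lemma 3, no other lower boundary or interval policy is optimal. ∎

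## Appendix C. Supplementary Lemmas

**Lemma 6.** *Let $w$ be a nonempty word without alternation. Suppose it has $n$ distinct letters, of which $e$ are enclosed.*

*(a) Its last letter is not enclosed, and $|w|\le n+e\le2n-1$.*

*(b) Let $\Sigma$ be a nonempty set of its letters, none of them enclosed. Then $w$ can be built from a word listing each letter of $\Sigma$ once, by adding one new letter at a time. Each new letter $j$ is placed at an end, placed between two neighbors, or used to replace one occurrence of a letter $i$ by $i\,j\,i$.*

*Proof.* (a) An enclosed last letter would produce an alternation. Consider any of the $|w|-n$ occurrences that are not the final occurrence of their letter $i$. The next letter $j$ is enclosed. This is also the first occurrence of $j$, since otherwise $j\,i\,j\,i$ would appear. Different occurrences therefore give different enclosed letters, so $|w|-n\le e$.

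(b) If some letter repeats, take two equal letters at minimal distance. A letter $j$ between them occurs only once between them, by minimality. It does not occur outside them, since there is no alternation. Being enclosed, it is not in $\Sigma$. If no letter repeats, let $j$ be any letter outside $\Sigma$, and stop if there is none.

Delete $j$ and merge its neighbors if they are equal. The result is a subsequence of $w$, so the hypotheses persist. Induction completes the proof. ∎

**Lemma 7.** *Let $G=\{g_\alpha\}$ be regular on a compact interval $I$.*

*(a) Every sufficiently small $C^1$ perturbation of $G$ is regular and spells the same word.*

*(b) For each $\alpha$, let $G_\alpha$ be a finite family of $C^1$ functions on $I$ that is regular on each closed interval occupied by $\alpha$. For small $\epsilon>0$, the family $\{g_\alpha+\epsilon g:g\in G_\alpha\}_\alpha$ is regular. Its word is obtained by replacing each occurrence of $\alpha$ by the word that $G_\alpha$ spells on that interval. The same holds if all the functions $g_\alpha$ and $g$ are replaced by functions converging to them in $C^1$ as $\epsilon\to0$.*

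*(c) Let $t\in I$, and let $\bar g$ be the mean of the members minimal at $t$. Let $\tau\in C^2(I)$ be positive away from $t$, with $\tau(t)=\tau'(t)=0<\tau''(t)$. For small $\delta>0$, adding $\bar g+\tau-\delta$ gives a regular family. The new letter occupies a single interval, which is a neighborhood of $t$ in $I$ and shrinks to $t$ as $\delta\to0$.*

*Proof.* (a) Surround each tie by a small interval on which only two members compete and the derivative of their difference is bounded away from zero. Outside these intervals the minimizer wins by a positive margin. Both properties survive a small perturbation, and each small interval still contains exactly one crossing.

(b) Each $G_\alpha$ has a unique minimizer at the endpoints of the intervals occupied by $\alpha$. Shrink the intervals in (a) so that these minimizers remain unique on them. For small $\epsilon$, only two functions compete on each such interval, and they cross once with different derivatives.

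On each remaining piece only one group $\alpha$ competes. The common term $g_\alpha$ and the factor $\epsilon$ do not affect comparisons within that group, so (a) applies to $G_\alpha$.

(c) The function $\psi=\bar g+\tau-\min G$ is nonnegative and vanishes only at $t$. Near $t$ it equals $\tau$, or $\tau+\frac12|g_\alpha-g_{\alpha'}|$ if $t$ is a tie. In either case, $\psi'(y)$ has the sign of $y-t$ for $y\neq t$ close to $t$. For small $\delta$, the set $\{\psi<\delta\}$ is therefore one interval. At its endpoints interior to $I$, the new function crosses a unique old minimizer with a different derivative. ∎

**Lemma 8.** *Let a curve be the graph, over a compact interval of either axis, of a $C^2$ function whose second derivative never vanishes. Then every nonempty word without alternation is spelled on it by a regular family of affine functions, one for each letter.*

*Proof.* At each point of the curve, an affine function vanishing on the tangent line satisfies the hypotheses on $\tau$ in Lemma 7(c), once its sign is chosen appropriately. Apply Lemma 6(b) with $\Sigma$ consisting of the last letter, and start from the single function $0$. The three kinds of addition are carried out by Lemma 7(c), with $t$ an endpoint, a tie, or an interior point of a letter's interval, respectively. ∎
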